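\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On a Direct Proof of Equilibrium Existence in Games\\
With Vectorial Payoffs and Continuous Quasiconcave Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\"opke, Roijers, Now\'e and R\u{a}dulescu showed that a finite multi-objective
normal-form game has a Nash equilibrium under the scalarised expected returns
criterion if all utility functions are continuous and quasiconcave. Their proof
invokes the Debreu--Glicksberg--Fan theorem. We prove the same statement by one
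application of Sperner's lemma, whose short proof we include. The argument views
a strategy profile as an average of finitely many candidate profiles, and labels
it with a candidate that replies to it no better than the profile itself does.
Such a candidate exists provided that replies are judged by the largest of the
players' regrets. No fixed point theorem, correspondence or continuous response
map is needed. The proof also allows some players to maximise the expectation of
an arbitrary utility function instead.
\end{abstract}

\noindent\textbf{Keywords:} Nash equilibria, Multi-objective games, Sperner's lemma

\section{Introduction}
\label{sec:introduction}
A first question about any model of strategic interaction is whether it has a
stable outcome. For finite games with scalar payoffs, Nash \cite{nash} showed
that it does. In a Multi-Objective Normal-Form Game (MONFG) the payoff is a
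vector, such as a courier's earnings and hours on the road, and each player
values vectors through a utility function. Under the Scalarised Expected Returns
(SER) criterion this function is applied to the expected payoff vector. Utility
then need not be linear in a player's own mixed strategy, and equilibria can
fail to exist \cite{radulescu}.

The main existence theorem of R\"opke et al.\ \cite[Theorem 2]{ropke} states that
continuous quasiconcave utility functions rule out this failure. Their proof
recasts the MONFG as a continuous game and checks the hypotheses of the
Debreu--Glicksberg--Fan theorem \cite{debreu,glicksberg,fan52}. The work of
finding the equilibrium is left to that theorem. Its usual proof applies
Kakutani's fixed point theorem to the best response correspondence. Kakutani's
theorem is in turn derived from Brouwer's, and Brouwer's from Sperner's lemma.
Shorter routes are known, notably those of Fan \cite{fan66} and of Becker and
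Chakrabarti \cite{becker}, but they too pass through a general intersection or
fixed point theorem.

We show that all of these intermediate results can be skipped. The existence
theorem follows from Sperner's lemma in much the same way as Brouwer's theorem
does: choose a labelling, take a cell that carries every label, and use
compactness. Our contributions are as follows:
\begin{enumerate}
    \item We give a short, self-contained proof that every finite MONFG with
    continuous quasiconcave utility functions has a Nash equilibrium under SER.
    \item We observe that the same proof gives the Debreu--Glicksberg--Fan
    theorem in Euclidean spaces. It also covers the blended settings of
    \cite{ropke} whenever the SER players have continuous quasiconcave utility
    functions.
\end{enumerate}
What we offer is the proof, as the statements are known or follow at once from
known results. The argument draws on ideas of Fan, which we identify in
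Section~\ref{sec:related}.

\section{Background}
\label{sec:background}
This section fixes notation and recalls the one combinatorial fact that we use.

\subsection{Multi-Objective Normal-Form Games}
\begin{definition}[Multi-objective normal-form game]
A finite MONFG consists of players $N=\{1,\dots,n\}$, a non-empty finite action
set $A_i$ for each player, and payoff functions
$\bm{p}_i:\mathcal{A}\to\mathbb{R}^d$, where
$\mathcal{A}=A_1\times\dots\times A_n$. Player $i$ has a utility function
$u_i:\mathbb{R}^d\to\mathbb{R}$.
\end{definition}

Let $S_i$ be the simplex of probability distributions on $A_i$. The set of
profiles $S=S_1\times\dots\times S_n$ is compact and convex, and we measure
distances in it with the maximum norm. We write $(r_i,s_{-i})$ for the profile
$s$ with its $i$-th component replaced by $r_i$. Under SER, the value of $s$ to
player $i$ is
\begin{equation}
\label{eq:ser}
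    U_i(s)=u_i\Bigg(\sum_{a\in\mathcal{A}}\bm{p}_i(a)\prod_{j=1}^n s_j(a_j)\Bigg).
\end{equation}

\begin{definition}[Nash equilibrium]
A best response of player $i$ to $s_{-i}$ is a maximiser of $U_i(\cdot,s_{-i})$
on $S_i$. A profile $s$ is a Nash equilibrium if every $s_i$ is a best response
to $s_{-i}$.
\end{definition}

\subsection{Quasiconcavity}
\begin{definition}[Quasiconcave function]
A real function $f$ on a convex set is quasiconcave if $\{x:f(x)\geq c\}$ is
convex for every $c\in\mathbb{R}$. Equivalently, every finite convex combination
satisfies
\begin{equation}
\label{eq:qc}
    f\Big(\sum_k\lambda_k x_k\Big)\geq\min_{k:\,\lambda_k>0}f(x_k).
\end{equation}
\end{definition}

The argument of $u_i$ in Equation~\ref{eq:ser} is a polynomial in $s$ and is
linear in $s_i$. Hence, if $u_i$ is continuous and quasiconcave, then $U_i$ is
continuous on $S$ and each $U_i(\cdot,s_{-i})$ is quasiconcave.

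\subsection{Sperner's Lemma}
Let $\Delta_m=\{\lambda\in\mathbb{R}^m:\lambda_k\geq0,\ \sum_k\lambda_k=1\}$. A
triangulation divides $\Delta_m$ into finitely many simplices with $m$ vertices
each, called cells, that meet face to face. A facet of a cell belongs to one
cell if it lies in the boundary of $\Delta_m$, and to two cells otherwise. Each
face of $\Delta_m$ inherits a triangulation, and repeated barycentric subdivision
makes the cells as small as we wish. The following lemma and its proof are
classical \cite{sperner}.

\begin{lemma}[Sperner]
\label{lemma:sperner}
Give each vertex $\lambda$ of a triangulation of $\Delta_m$ a label
$k\in\{1,\dots,m\}$ with $\lambda_k>0$. Call a cell complete if its vertices
carry all $m$ labels. Then the number of complete cells is odd, and in
particular not zero.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. For $m\geq2$, call a facet
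of a cell a door if its labels are exactly $1,\dots,m-1$. A complete cell has one
door, and any other cell has none or two. Counting the pairs formed by a cell and
one of its doors shows that the number of complete cells has the same parity as
the number of doors in the boundary. A boundary door lies in a face
$\{\lambda_k=0\}$. The label $k$ does not occur there, so $k=m$. The boundary
doors are therefore the complete cells of the face $\{\lambda_m=0\}$, which is a
copy of $\Delta_{m-1}$. By induction their number is odd.
\end{proof}

\section{Existence of Nash Equilibria in MONFGs}
\label{sec:existence}
We first define a single number that measures how well one profile replies to
another. This number then supplies the labels for Sperner's lemma.

\subsection{The Largest Regret of a Reply}
For profiles $t,s\in S$, let
\begin{equation}
\label{eq:regret}
    R(t,s)=\max_{i\in N}\ \max_{r_i\in S_i}
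    \big[U_i(r_i,s_{-i})-U_i(t_i,s_{-i})\big].
\end{equation}
This is the most that any player $i$ forgoes by answering $s_{-i}$ with $t_i$.
For continuous $U_i$ the maximum is attained. We have $R(t,s)\geq0$, with
equality exactly when every $t_i$ is a best response to $s_{-i}$. In particular,
$s$ is a Nash equilibrium if and only if $R(s,s)=0$.

\begin{lemma}[Properties of the largest regret]
\label{lemma:regret}
Suppose that every $U_i$ is continuous on $S$ and quasiconcave in $s_i$.
\begin{enumerate}
    \item[(a)] $R$ is uniformly continuous on $S\times S$.
    \item[(b)] For every $s\in S$ there is a $t\in S$ with $R(t,s)=0$.
    \item[(c)] If $s=\sum_k\lambda_k t^k$ is a convex combination of profiles,
    then $R(s,s)\leq R(t^k,s)$ for some $k$ with $\lambda_k>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\varepsilon>0$. As $S$ is compact, there is a $\delta>0$ such that each
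$U_i$ changes by at most $\varepsilon/2$ when its argument moves by at most
$\delta$. If $t$ and $s$ move by at most $\delta$, then each bracket in
Equation~\ref{eq:regret} changes by at most $\varepsilon$, and so does their
maximum.

(b) For each $i$, let $t_i$ maximise $U_i(\cdot,s_{-i})$ on the compact set $S_i$.

(c) Let $i$ and $r_i$ attain the maximum in $R(s,s)$. Since
$s_i=\sum_k\lambda_k t_i^k$, Equation~\ref{eq:qc} gives a $k$ with $\lambda_k>0$
and $U_i(s)\geq U_i(t_i^k,s_{-i})$. Then
\[
    R(s,s)=U_i(r_i,s_{-i})-U_i(s)
    \leq U_i(r_i,s_{-i})-U_i(t_i^k,s_{-i})\leq R(t^k,s).\qedhere
\]
\end{proof}

\subsection{Existence for Continuous Quasiconcave Utility Functions}
\begin{theorem}[R\"opke et al.\ \cite{ropke}]
\label{th:main}
A finite $n$-player MONFG in which all utility functions are continuous and
quasiconcave has a mixed strategy Nash equilibrium under SER.
\end{theorem}

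\begin{proof}
Let $\varepsilon>0$. By Lemma~\ref{lemma:regret}(a), choose $\delta>0$ such that
$R$ changes by at most $\varepsilon$ when each of its arguments moves by at most
$\delta$. By compactness, choose $t^1,\dots,t^m\in S$ such that every profile is
within $\delta$ of one of them. For $\lambda\in\Delta_m$ put
\[
    s^\lambda=\sum_{k=1}^m\lambda_k t^k\in S.
\]
Triangulate $\Delta_m$ so finely that $s^\lambda$ and $s^\mu$ are within $\delta$
whenever $\lambda$ and $\mu$ lie in the same cell. By
Lemma~\ref{lemma:regret}(c), we can label each vertex $\lambda$ with an index $k$
such that
\begin{equation}
\label{eq:label}
    \lambda_k>0\qquad\text{and}\qquad
    R(s^\lambda,s^\lambda)\leq R(t^k,s^\lambda).
\end{equation}

Lemma~\ref{lemma:sperner} gives a complete cell. Take any point $\mu$ in it and,
by Lemma~\ref{lemma:regret}(b), a profile $t$ with $R(t,s^\mu)=0$. Choose $k$
with $t^k$ within $\delta$ of $t$, and let $\lambda$ be the vertex of the cell
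that is labelled $k$. Then
\[
    R(s^\lambda,s^\lambda)\leq R(t^k,s^\lambda)
    \leq R(t,s^\mu)+\varepsilon=\varepsilon.
\]
As $\varepsilon$ was arbitrary, the continuous non-negative function
$s\mapsto R(s,s)$ has minimum $0$ on the compact set $S$. Any minimiser is a Nash
equilibrium.
\end{proof}

In words, the profiles $t^k$ are a list of candidate replies, and each vertex
names a candidate that does no better there than the vertex's own profile. In a
complete cell every candidate is named, including one that is almost a best
response throughout the cell. The vertex that names this candidate is almost an
equilibrium. Because we triangulate the simplex of weights, the shape of $S$
plays no role, and no version of Sperner's lemma for products of simplices is
required.

\subsection{Why the Largest Regret Is Used}
The customary way to merge the players' incentives into one function, due to
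Nikaid\^o and Isoda \cite{nikaido}, is to add them. This works for concave
payoffs. Under quasiconcavity alone, Lemma~\ref{lemma:regret}(c) can fail for
the sum.

\begin{example}
Each of two players receives $(1,0)$ for playing $A$ and $(0,1)$ for playing $B$,
whatever the other does. Both have the continuous quasiconcave utility function
$u(x_1,x_2)=x_1^3$. A player who chooses $A$ with probability $q$ thus has regret
$1-q^3$. Let $t^1=(A,B)$, $t^2=(B,A)$ and $s=\frac12t^1+\frac12t^2$. The total
regret is $1$ for both $t^1$ and $t^2$ but $\frac74$ for $s$, so the sum offers
no admissible label. The largest regret is $1$ for both $t^1$ and $t^2$ and
$\frac78$ for $s$, so either label satisfies Equation~\ref{eq:label}.
\end{example}

\section{Continuous Games and Blended Settings}
\label{sec:blended}
The form of Equation~\ref{eq:ser} served only to supply the hypotheses of
Lemma~\ref{lemma:regret}. We have therefore also proved the result that the
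original proof cites.

\begin{corollary}[Debreu--Glicksberg--Fan, Euclidean case]
\label{co:dgf}
Let $S_1,\dots,S_n$ be non-empty compact convex subsets of Euclidean spaces, with
product $S$. If each $U_i:S\to\mathbb{R}$ is continuous on $S$ and quasiconcave
in $s_i$, then there is a Nash equilibrium in $S$.
\end{corollary}

\begin{proof}
The proofs of Lemma~\ref{lemma:regret} and Theorem~\ref{th:main} use no other
property of the $S_i$ or the $U_i$.
\end{proof}

In a blended setting \cite{ropke}, some players follow SER and the others follow
the Expected Scalarised Returns (ESR) criterion. For an ESR player,
Equation~\ref{eq:ser} is replaced by
$U_i(s)=\sum_{a\in\mathcal{A}}u_i(\bm{p}_i(a))\prod_j s_j(a_j)$.

\begin{corollary}
A finite MONFG has a mixed strategy Nash equilibrium in every blended setting in
which the SER players have continuous quasiconcave utility functions. The utility
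functions of the ESR players may be arbitrary.
\end{corollary}

\begin{proof}
For an ESR player, $U_i$ is a polynomial in $s$ that is linear in $s_i$. Hence
all players satisfy the hypotheses of Corollary~\ref{co:dgf}.
\end{proof}

\section{Related Work}
\label{sec:related}
Any proof looks short if it cites a strong enough theorem, so we compare proofs
from a common starting point. Table~\ref{tab:routes} lists the steps by which the
usual routes lead from Sperner's lemma to Theorem~\ref{th:main}.

\begin{table}[h]
\centering
\begin{tabular}{@{}p{0.27\linewidth}p{0.68\linewidth}@{}}
\toprule
Route & Steps after Sperner's lemma\\
\midrule
R\"opke et al.\ \cite{ropke} & Brouwer's theorem; Kakutani's theorem; closed
graph and convex values of the best response correspondence; reduction to a
continuous game\\[3pt]
Becker and Chakrabarti \cite{becker} & Brouwer's theorem on a simplex; its
extension to $S$; construction of a continuous better response map; proof that
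its fixed points are equilibria\\[3pt]
Fan \cite{fan66} & The Knaster--Kuratowski--Mazurkiewicz (KKM) lemma; its form
for infinite families; a theorem on sets with convex sections; application to
approximate best responses; compactness\\[3pt]
This paper & Lemma~\ref{lemma:regret}; one labelling; compactness\\
\bottomrule
\end{tabular}
\caption{Routes to equilibrium existence for continuous quasiconcave utility
functions.}
\label{tab:routes}
\end{table}

Proofs by a continuous response map go back to Nash \cite{nash}, whose map
rewards profitable pure deviations. Under SER this is not enough, since a mixed
deviation can be profitable when no pure one is. Becker and Chakrabarti
\cite{becker} construct a better response map that handles quasiconcave payoffs.
For concave payoffs, Geanakoplos \cite{geanakoplos} obtains a continuous map by
penalising the distance from the current strategy. Haake and Su \cite{haake} turn
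his map into a labelling and prove a variant of Sperner's lemma for products of
simplices, again for concave payoffs. The recent formalisation of Nash's theorem
by Lyu and Li \cite{lyu} shows the layers that the fixed point route involves
even for scalar payoffs: a combinatorial lemma, Brouwer's theorem on a simplex,
its transfer to products, and Nash's map.

The closest earlier work is that of Fan, and we owe three ideas to it. Passing to
the simplex of weights on finitely many points is the device by which he extended
the KKM lemma \cite{kkm,fan61}. Using quasiconvexity to meet the boundary
condition is the key step in the proof of his minimax inequality \cite{fan72}.
Finally, the sets $\{t:R(t,s)<\varepsilon\}$ are products of convex sets of
approximate best responses, on which his proof of the equilibrium theorem rests
\cite{fan66}. Park \cite{park} develops this line of work further. The diagonal
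value $R(s,s)$ is also familiar, as the standard measure of approximate
equilibrium (see, e.g., \cite{tsaknakis}). Our step is to compare $R(s,s)$ with
$R(t^k,s)$ and use the outcome as a Sperner label. We are not aware of an earlier
proof by this labelling.

The comparison also gives a very short proof for readers who prefer to start from
a theorem equivalent to Brouwer's. Fan's form of the KKM lemma \cite{fan61} says
that closed subsets $C_t$, $t\in S$, of a non-empty compact convex set $S$ have a
common point if the convex hull of each finite $T\subseteq S$ is covered by
$\bigcup_{t\in T}C_t$. By Lemma~\ref{lemma:regret}(a) and (c), the sets
$C_t=\{s:R(s,s)\leq R(t,s)\}$ qualify. By (b), any common point has $R(s,s)=0$.
This version involves no approximation and no auxiliary map.

\section{Conclusion and Future Work}
\label{sec:conclusion}
We gave a direct proof that finite MONFGs with continuous quasiconcave utility
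functions have a Nash equilibrium under SER. Beyond compactness and continuity,
it uses one parity count and one inequality: an average of profiles replies to
itself at least as well as the worst of the profiles being averaged.

The proof is not an efficient algorithm, because the simplex $\Delta_m$ has one
corner for every candidate reply. It would be interesting to know whether
candidates can be generated only as they are needed, so that the same labelling
leads to a practical method for approximating mixed equilibria under SER.

\end{document}
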